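\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sN}{\mathscr{N}}
\newcommand{\fL}{\mathbb{L}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fr}{\mathfrak{r}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\newtheorem{defn}{Definition}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{ass}{A\hspace{-4pt}}

\title{An Isoperimetric Analysis of Distribution Learning in Wasserstein Distance for Arbitrary Data Distributions}
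\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many guarantees for generative models depend on how fast a distribution $\mu$ can be learned from $n$ samples in the $p$-Wasserstein distance. This rate is usually bounded through an intrinsic dimension of $\mu$, but the resulting upper and lower bounds can differ by a power of $n$. A description of the rate that holds for every $\mu$, up to polylogarithmic factors, is available for $p=1$ and has remained open for $p>1$. In this paper, we give one for all $p\in[1,\infty)$ and all Polish metric spaces. Up to a factor of $\sqrt{\log n}$, the error of the empirical measure equals the smallest average step length of a $\mu$-reversible Markov chain that satisfies the isoperimetric inequality of a planar grid with $n$ points, plus a nearest-neighbor radius. The constants depend only on $p$, and the factor $\sqrt{\log n}$ in this comparison cannot be reduced. When the support is doubling, no estimator can improve on this quantity by more than a constant, even if it is given the density up to a factor of two. As applications, we express the exact convergence exponent through entropic dimensions whenever it exceeds $2p$, and we obtain sharp exponents below $2p$, where covering numbers no longer determine the rate.
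\end{abstract}

\section{Introduction}
A basic task in unsupervised learning is to estimate a distribution $\mu$ from $n$ independent samples, with the error measured in the Wasserstein distance $W_p$. The error of the empirical measure $\hat\mu_n$ for this task enters the analysis of adversarial models \citep{cb24}, of diffusion models \citep{cbb26} and of learned representations \citep{yu26}. On the cube $[0,1]^D$ with $D>2p$, its worst-case order is $n^{-1/D}$ \citep{fg15}. Particular distributions can be learned much faster, and one would like to know which feature of a given $\mu$ sets its rate.

The standard approach goes back to \citet{dudley69} and counts the balls needed to cover most of the mass. It has led to general upper bounds \citep{blg14,dfm26} and to minimax bounds over classes of distributions \citep{sp18}. For an individual distribution, \citet{wb19} showed that the error lies roughly between $n^{-1/d_\ast}$ and $n^{-1/d_p^\ast}$, where $d_\ast$ and $d^\ast_p$ are the lower and upper Wasserstein dimensions. Both bounds can be off by a power of $n$. Moreover, $d_p^\ast\ge 2p$ by definition, so the upper bound is never better than $n^{-1/(2p)}$. No refinement of covering numbers can repair this. For example, the uniform distributions on $[0,1]$ and on $[0,1]\cup[2,3]$ have comparable covering numbers, while their rates are $n^{-1/2}$ and $n^{-1/(2p)}$.

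Sharper results for individual distributions are known in two situations. On the real line, optimal couplings are explicit, and \citet{bl19} gave a detailed treatment. For $p=1$, the distance is a norm of $\hat\mu_n-\mu$. In that case \citet{boed25} characterized the expected error, up to a polylogarithmic factor, through deterministic quantization errors, and obtained partial results for $p>1$. Also for $p=1$, \citet{fmst24} derived instance-optimal rates, up to logarithmic factors, through tree embeddings. For $p>1$, many short moves are cheaper than one long move, so mass can be relayed through the distribution itself. The rate then depends on how the mass is connected at every scale. The problem of determining it for a general $\mu$ has remained open, even for $p=2$ in the plane.

In this paper, we solve this problem up to a factor of $\sqrt{\log n}$. A set of mass $t\in[1/n,1/2]$ receives a surplus or deficit of about $\sqrt{t/n}$ from the sample, so any coupling of $\hat\mu_n$ and $\mu$ must move that much across its boundary. We define the \emph{isoperimetric cost} $\Theta_n(\mu)$ through the cheapest \emph{deterministic} coupling of $\mu$ with itself that meets these requirements. The definition asks only for the typical fluctuation of each set, although some of the exponentially many sets fluctuate far more. We show that it nevertheless suffices. Our results are as follows.
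\begin{itemize}
\item Theorem~\ref{thm:main} shows that the error of $\hat\mu_n$ lies between $\Theta_n(\mu)/40$ and $C_p\sqrt{\log n}\,\Theta_n(\mu)$ for every distribution with a finite $p$-th moment. Both ends are attained up to constants.
\item Theorem~\ref{thm:minimax} shows that $\Theta_n(\mu)$ also bounds the local minimax risk from below when the support is doubling. Thus the empirical measure is instance optimal up to $\cO(\sqrt{\log n})$, for every $p$.
\item Theorem~\ref{thm:entropic} gives the exact exponent in the regime addressed by \citet{wb19}, as a formula in the entropic dimensions of $\mu$. Theorem~\ref{thm:geodesic} goes beyond that regime: on $D$-regular geodesic spaces, the rate $\tilde\cO(n^{-1/D})$ holds as soon as $D\ge p+1$, and the exponent we obtain for smaller $D$ is exact on trees.
\item The main tool is Lemma~\ref{lem:routing}, a routing result for graphs. It extends the matching upper bound of \citet{akt84} from the square to every weighted graph with a two-dimensional isoperimetric inequality.
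\end{itemize}

Section~\ref{sec:back} fixes notation, and Section~\ref{sec:frame} sets up the problem and defines $\Theta_n$. The general bounds are stated in Section~\ref{sec:rates}, and the explicit exponents in Section~\ref{sec:intrinsic}. Section~\ref{sec:proofs} proves the theorems from lemmas that are established in the appendix, and Section~\ref{sec:con} concludes.

\section{Background}\label{sec:back}
Throughout, $(\cX,\varrho)$ is a complete separable metric space, $B(x,r)$ is a closed ball, $p\in[1,\infty)$ is fixed and $n\ge2$. We write $A\precsim B$ if $A\le CB$ for a constant $C$ that depends only on $p$, unless stated otherwise. The notation $\tilde\cO$ hides powers of $\log n$. We use $\wedge$ and $\vee$ for the minimum and maximum, $q_\sharp\mu$ for a push-forward, and $\mu(f)$ for $\int f\,d\mu$.

\begin{defn}[Wasserstein distance]\normalfont
For probability measures $\mu$ and $\nu$ on $\cX$, let $W_p(\mu,\nu)=\inf_\gamma\|\varrho\|_{\fL_p(\gamma)}$, where $\gamma$ ranges over the couplings of $\mu$ and $\nu$.
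\end{defn}

\begin{defn}[Nearest-neighbor radius]\normalfont
For an integer $k\ge2$, let
\[r_k(x)=\min\{r\ge0:\mu(B(x,r))\ge1/k\}\qquad\text{and}\qquad\rho_k=\|r_k\|_{\fL_p(\mu)}.\]
\end{defn}
By the triangle inequality, $r_k$ is $1$-Lipschitz. Hence $\rho_k<\infty$ whenever $\mu$ has a finite $p$-th moment.

\begin{defn}[Entropic dimension, \citealp{dudley69,cb24}]\normalfont
Let $\sN_\epsilon(\mu,\tau)$ be the least number of balls of radius $\epsilon$ whose union has mass at least $1-\tau$. For $\alpha>0$, put
\[\bar d_\alpha(\mu)=\limsup_{\epsilon\downarrow0}\frac{\log\sN_\epsilon(\mu,\epsilon^\alpha)}{\log(1/\epsilon)}.\]
\end{defn}
In this notation, the dimensions of \citet{wb19} are
\[d_p^\ast(\mu)=\inf\{s>2p:\bar d_{sp/(s-2p)}(\mu)\le s\}\qquad\text{and}\qquad d_\ast(\mu)=\lim_{\tau\downarrow0}\liminf_{\epsilon\downarrow0}\frac{\log\sN_\epsilon(\mu,\tau)}{\log(1/\epsilon)}.\]

\section{Learning Framework}\label{sec:frame}
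Our main result needs only the moment condition that makes the error finite.
\begin{ass}\label{a:moment}
The data $X_1,\dots,X_n$ are drawn independently from a Borel probability measure $\mu$ on $\cX$ with a finite $p$-th moment.
\end{ass}
The empirical measure is $\hat\mu_n=\frac1n\sum_{k=1}^n\delta_{X_k}$, and its error is
\[\fE_n(\mu)=\left(\E\,W_p^p(\hat\mu_n,\mu)\right)^{1/p}.\]
For $t\in[0,1]$, let
\[\phi_n(t)=t\wedge\sqrt{t/n}\qquad\text{and}\qquad\psi_n(t)=\phi_n\big(t\wedge(1-t)\big).\]
The function $\psi_n$ is $1$-Lipschitz. Up to constants, $\psi_n(\mu(S))$ is the mean of $|\hat\mu_n(S)-\mu(S)|$. It is also the isoperimetric profile of the random walk on a $\sqrt n\times\sqrt n$ grid.

Let $\Pi(\mu)$ be the set of symmetric measures on $\cX\times\cX$ whose marginal is at most $\mu$. If the missing mass is placed on the diagonal, a member of $\Pi(\mu)$ becomes the joint law of two consecutive states of a $\mu$-reversible Markov chain.

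\begin{defn}[Isoperimetric cost]\normalfont
For $\pi\in\Pi(\mu)$, let $\kappa_n(\pi)$ be the largest $\kappa\in[0,1]$ such that
\[\pi(S\times S^c)\ge\kappa\,\psi_n(\mu(S))\quad\text{for all Borel sets }S.\]
The isoperimetric cost of $\mu$ is
\[\Theta_n(\mu)=\inf\left\{\frac{\|\varrho\|_{\fL_p(\pi)}+\rho_n}{\kappa_n(\pi)}:\ \pi\in\Pi(\mu),\ \kappa_n(\pi)>0\right\}.\]
\end{defn}
Since $\kappa_n(\mu\otimes\mu)\ge1/2$, the cost is finite under A\ref{a:moment}. To bound it from above, one exhibits a single chain. To bound it from below, one exhibits sets whose boundaries are expensive to cross.

To compare $\hat\mu_n$ with other estimators, we follow \citet{fmst24} and let the competitor know the density up to a constant factor. Let $\cU(\mu)$ be the set of probability measures $\nu$ with $\mu/2\le\nu\le2\mu$. The local minimax risk is
\[\fM_n(\mu)=\inf_{\tilde\nu}\sup_{\nu\in\cU(\mu)}\left(\E_\nu W_p^p(\tilde\nu,\nu)\right)^{1/p}.\]
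Here $\tilde\nu$ is computed from $n$ independent samples of $\nu$ and may depend on $\mu$. The following assumption is used only for the lower bound on $\fM_n$.
\begin{ass}\label{a:doubling}
Every ball of the metric space $\supp(\mu)$ is covered by $\Lambda$ balls of half its radius.
\end{ass}
Every distribution on $\mathbb{R}^D$ satisfies A\ref{a:doubling} with a constant $\Lambda$ that depends only on $D$.

\section{Rates for Arbitrary Distributions}\label{sec:rates}
Our main result is that the isoperimetric cost determines the error at every sample size.

\begin{thm}\label{thm:main}
Under A\ref{a:moment}, there is a constant $C_p$, depending only on $p$, such that for all $n\ge2$,
\[\frac1{40}\,\Theta_n(\mu)\le\fE_n(\mu)\le\sup_{\nu\in\cU(\mu)}\fE_n(\nu)\le C_p\sqrt{\log n}\;\Theta_n(\mu).\]
\end{thm}

No dimension, diameter or cardinality of $\cX$ appears in the constants, and neither side can be improved. For the uniform distribution on $[0,1]^D$ with $D>2p$, both $\rho_n$ and $\fE_n$ have order $n^{-1/D}$ \citep{fg15}. For the uniform distribution on $[0,1]^2$, we check in Section~\ref{sec:disc} that $\Theta_n\precsim n^{-1/2}$, whereas $\fE_n\succsim\sqrt{\log n/n}$ by \citet{akt84}.

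Define the convergence exponent of $\mu$ as
\[s_p(\mu)=\inf\{s>0:\fE_n(\mu)=\cO(n^{-1/s})\}.\]
Logarithmic factors do not affect it, so Theorem~\ref{thm:main} determines it exactly.
\begin{cor}\label{cor:exp}
Under A\ref{a:moment}, $s_p(\mu)=\inf\{s>0:\Theta_n(\mu)=\cO(n^{-1/s})\}$.
\end{cor}

The next theorem shows that $\Theta_n$ measures the difficulty of the learning problem for all estimators.

\begin{thm}[Local minimax bound]\label{thm:minimax}
Under A\ref{a:moment} and A\ref{a:doubling}, for all $n\ge2$,
\[\Lambda^{-3}\,\Theta_n(\mu)\precsim\fM_n(\mu)\precsim\sqrt{\log n}\;\Theta_n(\mu).\]
In particular, $\sup_{\nu\in\cU(\mu)}\fE_n(\nu)\precsim\Lambda^3\sqrt{\log n}\;\fM_n(\mu)$.
\end{thm}

Some dependence on the geometry is unavoidable here. Take $p=1$ and let $\mu$ be uniform on the unit sphere of $\mathbb{R}^D$. As $D\to\infty$ with $n$ fixed, concentration of measure gives $\sup_{\nu\in\cU(\mu)}W_1(\nu,\mu)\to0$, while $\rho_n\to\sqrt2$.

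\section{Exact Exponents in Terms of Intrinsic Dimension}\label{sec:intrinsic}
We now evaluate the isoperimetric cost in two regimes. In the first, the rate is slower than $n^{-1/(2p)}$. Covering numbers then do determine the exponent, but one has to use all the entropic dimensions together. Let
\[D_p(\mu)=\sup_{\alpha>0}\frac{p\,(\bar d_\alpha(\mu)+\alpha)}{p+\alpha}.\]
To interpret this formula, suppose that a mass $\epsilon^\alpha$ is spread over $\epsilon^{-\bar d_\alpha}$ separated balls of radius $\epsilon$. It takes $\epsilon^{-(\bar d_\alpha+\alpha)}$ samples to visit most of them. Until then, they contribute $\epsilon^{p+\alpha}$ to $W_p^p$.

\begin{thm}\label{thm:entropic}
If $\mu$ has bounded support, then $s_p(\mu)\vee2p=D_p(\mu)\vee2p$.
\end{thm}

This exponent can lie strictly between the two Wasserstein dimensions. Let $D>3p$, and let $\mu$ be the mixture, with weights proportional to $2^{-pj}$, of the uniform distributions on the grids $2^{-j}\mathbb{Z}^D\cap[0,1)^D$, $j\ge1$. For small $\epsilon$ and $\tau$, the number $\sN_\epsilon(\mu,\tau)$ has order $\epsilon^{-D}\wedge\tau^{-D/p}$. Indeed, one may cover either the whole cube or all the grids with $2^{-pj}\succsim\tau$. Conversely, one must cover half the points of any grid whose weight is at least $2\tau$, and a ball contains at most one of them if the mesh exceeds $2\epsilon$. Thus $\bar d_\alpha(\mu)=D(1\wedge\alpha/p)$, and
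\[d_\ast(\mu)=0,\qquad s_p(\mu)=\frac{D+p}2,\qquad d_p^\ast(\mu)=D.\]

In the second regime, connectivity matters. Call $\mu$ \emph{$D$-regular} on $\cX$ if $\mu(B(x,r))/r^D$ is bounded above and below by positive constants for all $x\in\cX$ and $0<r\le1$. All the entropic dimensions then equal $D$, and the bound of \citet{wb19} gives $s_p(\mu)\le D\vee2p$. Recall that a space is \emph{geodesic} if any two points are joined by a path whose length is their distance. It is a \emph{real tree} if, in addition, this path is the only arc that joins them.

\begin{thm}\label{thm:geodesic}
Let $\mu$ be $D$-regular, with $D\ge1$, on a compact geodesic space of diameter one. Then
\[\fE_n(\mu)=\tilde\cO\left(n^{-\frac1D}+n^{-\frac{D+p-1}{2pD}}\right).\]
If the space is a real tree, then $\fE_n(\mu)$ is also at least a positive constant times the expression in parentheses, so that $s_p(\mu)=D\vee\frac{2pD}{D+p-1}$.
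\end{thm}

For example, the Vicsek fractal with its path metric is a real tree with $D=\log5/\log3$. Its exponent for $p=2$ is $4D/(D+1)\approx2.38$, whereas the Wasserstein dimensions give only $1.46\le s_2\le4$.

\section{Proof of the Main Results}\label{sec:proofs}
Section~\ref{sec:upper} proves the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:minimax}, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:explicit} proves Theorems~\ref{thm:entropic} and~\ref{thm:geodesic}. The lemmas stated along the way are proved in Appendix~\ref{app:lemmas}. The standard facts that we use are collected in Appendix~\ref{app:lit}.

\subsection{Proof of the Upper Bounds}\label{sec:upper}
We first contract the space to a graph on at most $n$ points. We then write the sampling error as the divergence of a flow on this graph, and finally turn the flow into a coupling.

\subsubsection{Discretization Error}\label{sec:disc}
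The first lemma is a version of the density nets of \citet{cdg06}.
\begin{lem}\label{lem:net}
For each integer $k\ge2$, there are a finite set $V\subseteq\cX$ and a Borel map $q:\cX\to V$ such that every cell $Q_i=q^{-1}(i)$ has $\mu(Q_i)\ge1/k$, and $\|\varrho(\cdot,q(\cdot))\|_{\fL_p(\mu)}\le3\rho_k$.
\end{lem}

Let $m$ be a positive probability vector on a finite set $V\subseteq\cX$. A \emph{capacity} for $m$ is a symmetric nonnegative matrix $c$ with zero diagonal and $\sum_jc_{ij}\le m_i$ for all $i$. Its edges are the pairs $e=\{i,j\}$ with $c_e=c_{ij}>0$. We write
\[c(\partial T)=\sum_{i\in T,\,j\notin T}c_{ij}\qquad\text{and}\qquad\cost(c)=\Big(\sum_{i,j}c_{ij}\,\varrho(i,j)^p\Big)^{1/p}.\]
If $\pi\in\Pi(\mu)$ and $q$ is given by Lemma~\ref{lem:net} with $k=n$, then $c^\pi_{ij}=\pi(Q_i\times Q_j)\one\{i\ne j\}$ is a capacity for $q_\sharp\mu$. By Minkowski's inequality,
\begin{equation}\label{eq:contract}
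\cost(c^\pi)\le\|\varrho\|_{\fL_p(\pi)}+6\rho_n.
\end{equation}
In the other direction, a capacity can be lifted to a chain on $\cX$.

\begin{lem}\label{lem:lift}
Let $q:\cX\to V$ be a Borel map whose cells have positive mass, and let $c$ be a capacity for $m=q_\sharp\mu$. Suppose that $c(\partial T)\ge\kappa\,\psi_n(m(T))$ for all $T\subseteq V$, where $\kappa\in(0,1]$. Then
\[\Theta_n(\mu)\le\frac8\kappa\left(\cost(c)+2\|\varrho(\cdot,q(\cdot))\|_{\fL_p(\mu)}+\rho_n\right).\]
\end{lem}

As an illustration, let $\mu$ be uniform on $[0,1]^2$. Divide the square into $k^2$ equal cells, with $k=\lceil\sqrt n\rceil$, and put $c_{ij}=1/(4k^2)$ for adjacent cells. By Lemma~\ref{lem:lit}(d), one can take $\kappa=1/8$. This gives the bound $\Theta_n(\mu)\precsim n^{-1/2}$ used in Section~\ref{sec:rates}.

\subsubsection{Sampling Error}
A \emph{flow} is an antisymmetric matrix $J$ that vanishes off the edges of $c$. Its divergence is $\dv J(i)=\sum_jJ_{ij}$. A \emph{routing} assigns to each $x\in V$ a flow $R(x)$ with $\dv R(x)=\delta_x-m$. We fix an orientation of each edge $e$ and view $R_e$ as a function of $x$. The next lemma is the central step of the proof.

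\begin{lem}[Routing]\label{lem:routing}
Let $c$ be a capacity for $m$. Suppose that $m_i\ge1/(2n)$ for all $i$ and that, for some $\kappa>0$,
\begin{equation}\label{eq:iso}
c(\partial T)\ge\kappa\sqrt{m(T)(1-m(T))/n}\quad\text{for all }T\subseteq V.
\end{equation}
Then there is a routing such that, on every edge $e$,
\[m(R_e)=0\qquad\text{and}\qquad m(R_e^2)\le\frac{6n\log(2n)}{\kappa^2}\,c_e^2.\]
\end{lem}

Routing each source without regard to the others is the idea of oblivious routing \citep{racke08}. Our routing is a mixture of electrical flows, as in \citet{ghrss24}. To analyze these flows, we ground one vertex at a time, a device related to the eliminations of \citet{ks16} and \citet{srs18}. The order is random, which produces a harmonic sum as in \citet{ckr05}. Each step is controlled through the level sets of a voltage, as in the resistance bounds of \citet{lms08}. The key estimate is \eqref{eq:key} below. Its right side is linear in the voltage, so averaging over the random order costs only one logarithm.

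\begin{lem}[From flows to couplings]\label{lem:flow}
Let $c$ be a capacity for $m$, and let $J$ be a flow with $\dv J=m'-m$, where $m'$ is a probability vector. Then
\[W_p^p(m,m')\precsim\sum_{i,j:\,c_{ij}>0}c_{ij}\,\varrho(i,j)^p\left(\frac{|J_{ij}|}{c_{ij}}+\frac{|J_{ij}|^p}{c_{ij}^p}\right).\]
\end{lem}

Lemma~\ref{lem:flow} is a discrete counterpart of the comparison between $W_p$ and negative Sobolev norms \citep{peyre18,ledoux17}. Such comparisons underlie the linearization approach to matching problems \citep{clps14,ast19}.

\subsubsection{Proof of the Upper Bounds in Theorems~\ref{thm:main} and~\ref{thm:minimax}}
\begin{proof}
Fix $\nu\in\cU(\mu)$ and $\pi\in\Pi(\mu)$ with $\kappa_n(\pi)>0$. Apply Lemma~\ref{lem:net} to $\mu$ with $k=n$, and put $m=q_\sharp\nu$ and $c=c^\pi/2$. Since $\nu\ge\mu/2$, we have $m_i\ge1/(2n)$, and $c$ is a capacity for $m$.

Let $T$ be a nonempty proper subset of $V$, and put $S=q^{-1}(T)$ and $t=\mu(S)\wedge\mu(S^c)$. Then $t\ge1/n$, so $c(\partial T)\ge\frac12\kappa_n(\pi)\sqrt{t/n}$. Since $\nu\le2\mu$, we also have $m(T)(1-m(T))\le2t$. Thus \eqref{eq:iso} holds with $\kappa=\kappa_n(\pi)/3$.

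Let $R$ be the routing of Lemma~\ref{lem:routing}, let $X_1,\dots,X_n$ be a sample from $\nu$, and put
\[J=\frac1n\sum_{k=1}^nR(q(X_k)).\]
Then $\dv J=\hat m-m$, where $\hat m=q_\sharp\hat\nu_n$. Each $J_e$ is a sum of independent centered variables, with total variance $\sigma_e^2=m(R_e^2)/n$. Because $m_i\ge1/(2n)$, we have $\max_x|R_e(x)|^2\le2n\,m(R_e^2)$, so each summand is at most $\sqrt2\,\sigma_e$ in absolute value. Lemma~\ref{lem:lit}(b) gives
\[\E|J_e|\le(\E|J_e|^p)^{1/p}\precsim\sigma_e\precsim\kappa^{-1}\sqrt{\log n}\;c_e.\]
Since $\kappa^{-1}\sqrt{\log n}\ge1$, Lemma~\ref{lem:flow} yields
\[\left(\E W_p^p(m,\hat m)\right)^{1/p}\precsim\kappa^{-1}\sqrt{\log n}\,\cost(c).\]
By coupling $x$ with $q(x)$, we see that both $W_p(\nu,m)$ and $(\E W_p^p(\hat\nu_n,\hat m))^{1/p}$ are at most $\|\varrho(\cdot,q(\cdot))\|_{\fL_p(\nu)}\le6\rho_n$. The triangle inequality and \eqref{eq:contract} now give
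\[\fE_n(\nu)\precsim\sqrt{\log n}\;\frac{\|\varrho\|_{\fL_p(\pi)}+\rho_n}{\kappa_n(\pi)}.\]
Taking the infimum over $\pi$ proves the upper bound in Theorem~\ref{thm:main}. The one in Theorem~\ref{thm:minimax} follows, because $\fM_n(\mu)\le\sup_{\nu\in\cU(\mu)}\fE_n(\nu)$.
\end{proof}

\subsection{Proof of the Lower Bounds}\label{sec:lower}
Both lower bounds construct a member of $\Pi(\mu)$ by averaging random optimal couplings. We write $\gamma^\top$ for the image of $\gamma$ under the exchange of the two coordinates.

\subsubsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}
\begin{proof}
Let $\gamma$ be an optimal coupling of $\hat\mu_n$ and $\mu$, chosen measurably by Lemma~\ref{lem:lit}(a), and put $\pi=\frac12\E(\gamma+\gamma^\top)$. Then $\pi\in\Pi(\mu)$ and $\|\varrho\|_{\fL_p(\pi)}=\fE_n(\mu)$. For every Borel set $S$,
\[\pi(S\times S^c)=\tfrac12\E\big(\gamma(S\times S^c)+\gamma(S^c\times S)\big)\ge\tfrac12\E|\hat\mu_n(S)-\mu(S)|.\]
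By symmetry, we may suppose that $t=\mu(S)\in(0,1/2]$. The variable $Z=n(\hat\mu_n(S)-t)$ has $\E Z^2=v=nt(1-t)\ge nt/2$ and $\E Z^4\le v+3v^2$. By H\"older's inequality,
\[\E|Z|\ge\frac{(\E Z^2)^{3/2}}{(\E Z^4)^{1/2}}\ge\frac v{\sqrt{1+3v}}\ge\frac{v\wedge\sqrt v}2\ge\frac{n\,\phi_n(t)}4.\]
Hence $\kappa_n(\pi)\ge1/8$.

Next, $W_p^p(\hat\mu_n,\mu)\ge\int\min_k\varrho(x,X_k)^p\,\mu(dx)$. The open ball of radius $r_n(x)$ around $x$ has mass at most $1/n$. It therefore contains no sample point with probability at least $(1-1/n)^n\ge1/4$. Thus $\rho_n\le4\fE_n(\mu)$, and $\Theta_n(\mu)\le8(1+4)\fE_n(\mu)$.
\end{proof}

\subsubsection{Proof of the Lower Bound in Theorem~\ref{thm:minimax}}
The next lemma uses the random signs of Assouad's method \citep[Chapter~2]{tsybakov09}. Its conclusion is a chain whose steps are no longer, on average, than twice the risk of the estimator.

\begin{lem}\label{lem:signs}
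Suppose that an estimator satisfies $\E_\nu W_p^p(\tilde\nu,\nu)\le\fr^p$ for all $\nu\in\cU(\mu)$. Let $A_1,\dots,A_N$ be disjoint Borel sets of positive mass. Then there is $\pi\in\Pi(\mu)$ with $\|\varrho\|_{\fL_p(\pi)}\le2\fr$ such that, for every Borel function $f:\cX\to[0,1]$ with $\mu(f)\le1/2$,
\[\int|f(x)-f(y)|\,d\pi\succsim\Big(\sum_{i:\ f=1\text{ on }A_i}\phi_n(\mu(A_i))^2\Big)^{1/2}.\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Fix an estimator with worst-case risk $\fr<\infty$. We first apply Lemma~\ref{lem:signs} to the cells given by Lemma~\ref{lem:net} with $k=n$. For these cells, $\phi_n(m_i)^2=m_i/n$, where $m=q_\sharp\mu$. Taking $f$ to be the indicator of $q^{-1}(T)$ gives $c^\pi(\partial T)\succsim\sqrt{m(T)/n}$ whenever $m(T)\le1/2$. By Lemma~\ref{lem:lift} and \eqref{eq:contract},
\begin{equation}\label{eq:mm}
\Theta_n(\mu)\precsim\fr+\rho_n.
\end{equation}

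It remains to show that $\rho_n\precsim\Lambda^3\fr$, and we may suppose that $\rho_n>0$. Put $U=\{x\in\supp(\mu):r_n(x)>0\}$ and $s_x=r_n(x)/10$. Let $Z\subseteq U$ be maximal subject to $\varrho(z,z')>s_z\wedge s_{z'}$ for all distinct $z,z'\in Z$. By separability, $Z$ is countable. By maximality, the balls $B(z,s_z)$ cover $U$. Partition $U$ into Borel sets $A_z\subseteq B(z,s_z)$. Since $r_n\le11s_z$ on $A_z$,
\begin{equation}\label{eq:whitney}
\rho_n^p\le11^p\sum_{z\in Z}s_z^p\,\mu(A_z).
\end{equation}

Let $f_z(x)=1\wedge(2-\varrho(x,z)/s_z)_+$. This function is $1/s_z$-Lipschitz, equals one on $A_z$, and vanishes outside $B(z,2s_z)$. That ball has mass less than $1/n$, so $\mu(f_z)\le1/2$ and $\phi_n(\mu(A_z))=\mu(A_z)$.

Fix $x\in\supp(\mu)$. If $f_z(x)>0$, then $8s_z\le r_n(x)\le12s_z$. All such points $z$ therefore lie in $B(x,r_n(x)/4)$ and are more than $r_n(x)/12$ apart. By three applications of A\ref{a:doubling}, there are at most $\Lambda^3$ of them. Hence, for $x,y\in\supp(\mu)$,
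\[\sum_{z\in Z}s_z^p\,|f_z(x)-f_z(y)|\le\Lambda^3\varrho(x,y)\left(r_n(x)^{p-1}+r_n(y)^{p-1}\right).\]
Now apply Lemma~\ref{lem:signs} to any finite family $\{A_z\}_{z\in Z'}$ of these sets with positive masses. Integrating the last display against the resulting $\pi$ and using H\"older's inequality, we get
\[\sum_{z\in Z'}s_z^p\,\mu(A_z)\precsim\Lambda^3\,\fr\,\rho_n^{p-1}.\]
The right side does not depend on $Z'$. Hence \eqref{eq:whitney} gives $\rho_n\precsim\Lambda^3\fr$, and \eqref{eq:mm} completes the proof.
\end{proof}

\subsection{Proof of the Exact Exponents}\label{sec:explicit}
In this section and in the proof of Lemma~\ref{lem:radius}, constants may also depend on $\mu$ and on the exponents involved. The entropic dimensions enter through the nearest-neighbor radius.

\begin{lem}\label{lem:radius}
Let $\mu$ have bounded support, and let $s>p$.
\begin{enumerate}
\item[(a)] If $\rho_k\precsim k^{-1/s}$ for all $k\ge2$, then $D_p(\mu)\le s$.
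\item[(b)] If $D_p(\mu)<s$, then $\rho_k^p\precsim k^{-p/s}\log k$ for all $k\ge2$.
\end{enumerate}
\end{lem}

\subsubsection{Proof of Theorem~\ref{thm:entropic}}
\begin{proof}
Since $\rho_k\le\Theta_k(\mu)\le40\,\fE_k(\mu)$, Lemma~\ref{lem:radius}(a) gives $D_p(\mu)\le s_p(\mu)\vee p$.

For the converse, we use partitions at all scales, as \citet{dudley69} does, but we index them by mass. Let $\pi_0=\mu\otimes\mu$. For $1\le j\le J=\lfloor\log_2n\rfloor$, take the cells of Lemma~\ref{lem:net} with $k=2^j$ and let
\[\pi_j=\sum_i\mu(Q_i)\;\mu(\cdot\,|\,Q_i)\otimes\mu(\cdot\,|\,Q_i).\]
Then $\|\varrho\|_{\fL_p(\pi_j)}\le6\rho_{2^j}$. Put $\pi=\frac14\sum_{j=0}^J\sqrt{2^j/n}\,\pi_j$. The weights sum to at most one, so $\pi\in\Pi(\mu)$.

Let $t=\mu(S)\in(0,1/2]$, and let $j\ge0$ be the largest integer with $2^j\le n\wedge\frac1{2t}$. Every cell at level $j$ has mass at least $2t$, so $\pi_j(S\times S^c)\ge t/2$. Since $2^j\ge\frac14(n\wedge\frac1t)$, it follows that $\pi(S\times S^c)\ge\phi_n(t)/16$. Hence $\kappa_n(\pi)\ge1/16$. For $s>D_p(\mu)\vee2p$, Lemma~\ref{lem:radius}(b) and the bound $\rho_n\le\rho_{2^J}$ give
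\[\Theta_n(\mu)^p\precsim n^{-1/2}+\sum_{j=1}^J\sqrt{2^j/n}\;\rho_{2^j}^p\precsim n^{-p/s}\log n.\]
By Corollary~\ref{cor:exp}, $s_p(\mu)\le D_p(\mu)\vee2p$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:geodesic}}
\begin{proof}
\textbf{Construction of the chain.} Let $J$ be the largest integer with $2^{JD}\le n$. For $0\le j\le J$, let $V_j$ be a maximal set with pairwise distances greater than $2^{-j}$. We treat the levels as disjoint, and note that $V_0$ is a single point $o$. Give each $v\in V_j$, $j\ge1$, a parent $v'\in V_{j-1}$ within distance $2^{1-j}$. Let $q(x)$ be a nearest point of $V_J$, and let $Q_v$ be the set of $x$ for which $q(x)$ equals $v$ or descends from $v$. For $v\in V_j$, we have $Q_v\subseteq B(v,2^{1-j})$. Put
\[t_j=\sqrt{2^{-jD}/n},\qquad\ell_j=t_j^{1/D}\le2^{-j},\qquad\beta_{x,\ell}=\mu(\cdot\,|\,B(x,\ell)),\qquad\beta_v=\beta_{v,\ell_j}\quad(v\in V_j).\]
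For $v\in V_j$ with $j\ge1$, choose points $v=x_0,\dots,x_L=v'$ along a geodesic, at spacing $\ell_j$ except possibly for a shorter last step. Then $L\precsim2^{-j}/\ell_j$. Consider the list $\beta_{x_0,\ell_j},\dots,\beta_{x_L,\ell_j},\beta_{v'}$. Let $\sigma$ be the sum of $t_j\,\beta\otimes\beta'$ over all consecutive pairs $(\beta,\beta')$ in all these lists, plus the measure $\mu(dx)\beta_{q(x)}(dy)$.

By regularity, each measure $t_j\beta$ used at level $j$ has density $\cO(1)$ with respect to $\mu$. A given point is within distance $\cO(2^{-j})$ of only $\cO(1)$ points of $V_j$, and it lies in $\cO(1)$ balls of each list. The last term of $\sigma$ also has marginals $\cO(1)\mu$, since $\ell_J$ has order $2^{-J}$. Hence $\pi=(\sigma+\sigma^\top)/(C\log n)$ belongs to $\Pi(\mu)$ for a suitable constant $C$. Its cost satisfies
\begin{align*}
\int\varrho^p\,d\pi&\precsim n^{-p/D}+\sum_{j=1}^J2^{jD}\,\frac{2^{-j}}{\ell_j}\,t_j\,\ell_j^p\\
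&=n^{-p/D}+n^{-\frac{D+p-1}{2D}}\sum_{j=1}^J2^{j(D-p-1)/2}=\tilde\cO\left(n^{-p/D}+n^{-\frac{D+p-1}{2D}}\right).
\end{align*}

\textbf{Isoperimetry.} Fix a Borel set $S$. Put $g(x)=\beta_{q(x)}(S)$, $b=\beta_o(S)$ and $\Delta_v=\beta_v(S)-\beta_{v'}(S)$. By the triangle inequality along each list,
\[P:=\int|\one_S(x)-\one_S(y)|\,d\sigma\ge\|\one_S-g\|_{\fL_1(\mu)}+\sum_{j=1}^J\sum_{v\in V_j}t_j|\Delta_v|.\]
We have $g-b=\sum_v\Delta_v\one_{Q_v}$, and $\sqrt{\mu(Q_v)}\precsim\sqrt n\,t_j$ for $v\in V_j$. Thus $\|g-b\|_{\fL_2(\mu)}\precsim\sqrt n\,P$. On one of the sets $S$ and $S^c$, which we call $A$, we have $|\one_S-b|\ge1/2$. Integrating over $A$ gives $\mu(A)\precsim(1+\sqrt{n\mu(A)})P$, so that $P\succsim\psi_n(\mu(S))$. Hence $\kappa_n(\pi)\succsim1/\log n$. Since $\rho_n$ has order $n^{-1/D}$, the upper bound follows from Theorem~\ref{thm:main}.

\textbf{Trees.} Let $I$ be a geodesic segment of length one. Let $f(x)\in[0,1]$ be the position on $I$ of the point nearest to $x$. In a real tree, $f$ is $1$-Lipschitz, and the geodesic from $x$ to $y$ meets $I$ whenever $f(x)\ne f(y)$. Take any $\pi\in\Pi(\mu)$ with $\kappa=\kappa_n(\pi)>0$. For $u\in[1/4,3/4]$, both $\{f>u\}$ and its complement contain a ball of radius $1/5$. Integrating over $u$ gives
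\[\int|f(x)-f(y)|\,d\pi\succsim\kappa n^{-1/2}.\]
Let $0<\ell\le1$. A pair with $\varrho(x,y)\le\ell$ contributes to this integral only if $x$ is within distance $\ell$ of $I$, and the set of such $x$ has mass $\cO(\ell^{D-1})$. Therefore
\[\kappa n^{-1/2}\precsim\ell^D+\ell^{1-p}\int\varrho^p\,d\pi.\]
Choose $\ell^D$ to be a small multiple of $\kappa n^{-1/2}$. Then $\int\varrho^pd\pi\succsim(\kappa n^{-1/2})^{(D+p-1)/D}$. Since $(D+p-1)/D\le p$ and $\kappa\le1$, we get $\|\varrho\|_{\fL_p(\pi)}/\kappa\succsim n^{-(D+p-1)/(2pD)}$. Together with $\rho_n\succsim n^{-1/D}$ and Theorem~\ref{thm:main}, this proves the lower bound.
\end{proof}

\section{Conclusion}\label{sec:con}
We showed that one deterministic quantity, the isoperimetric cost, determines the Wasserstein error of the empirical measure up to $\sqrt{\log n}$, for every distribution with a finite $p$-th moment and every finite $p$. On doubling supports, it determines the local minimax risk to the same accuracy. This identifies the convergence exponent of every such distribution. For bounded supports, the exponent is a function of the entropic dimensions when it exceeds $2p$. Below $2p$, it also depends on how the mass is connected.

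We have not obtained a characterization up to constant factors. The example of the square shows that this would require a finer quantity than $\Theta_n$. We also do not know whether the factor $\sqrt{\log n}$ is needed in the comparison between the empirical measure and the local minimax risk, and our argument does not cover $p=\infty$.

\appendix
\section{Proofs of Main Lemmata}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:net}}
\begin{proof}
If $\rho_k=0$, then $\mu$ consists of atoms of mass at least $1/k$, and we take $V$ to be the set of atoms. Otherwise, put $r=r_k$ and $\eta=\rho_k/2$, and select points one at a time. Call $x$ \emph{free} if $\varrho(x,z)>2r(x)+2\eta$ for every point $z$ selected so far. While free points exist, select one whose value of $r$ is within $\eta$ of the infimum over the free points.

If $z$ is selected before $z'$, then $z'$ was free when $z$ was selected, so $r(z)\le r(z')+\eta$. Hence
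\[\varrho(z,z')>2r(z')+2\eta\ge2\big(r(z)\vee r(z')\big).\]
Every point of $B(z,r(z))$ is therefore strictly closer to $z$ than to any other selected point. These balls are disjoint and have mass at least $1/k$, so the process stops after at most $k$ steps. Let $V$ be the selected set, and let $q(x)$ be the nearest point of $V$, with ties broken by the order of selection. The cell of $z$ contains $B(z,r(z))$. No point is free at the end, so $\varrho(x,q(x))\le2r(x)+\rho_k$ for all $x$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lift}}
\begin{proof}
Let $\mu_i=\mu(\cdot\,|\,Q_i)$ and
\[\pi=\frac12\sum_{i,j}c_{ij}\,\mu_i\otimes\mu_j+\frac12\sum_im_i\,\mu_i\otimes\mu_i.\]
Then $\pi\in\Pi(\mu)$, and Minkowski's inequality gives $\|\varrho\|_{\fL_p(\pi)}\le\cost(c)+2\|\varrho(\cdot,q(\cdot))\|_{\fL_p(\mu)}$. For a Borel set $S$, put
\[s_i=\mu_i(S),\qquad T=\{i:s_i>1/2\},\qquad b=\sum_im_i\big(s_i\wedge(1-s_i)\big).\]
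Then $|\mu(S)-m(T)|\le b$. Since $\psi_n$ is $1$-Lipschitz,
\[\pi(S\times S^c)\ge\frac{c(\partial T)}8+\frac b4\ge\frac\kappa8\big(\psi_n(m(T))+b\big)\ge\frac\kappa8\,\psi_n(\mu(S)).\qedhere\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:routing}}
\begin{proof}
We may suppose that $|V|\ge2$. By \eqref{eq:iso}, the graph is connected. Put $K=6n\log(2n)/\kappa^2$. The mean flow $\sum_xm_xR(x)$ of a routing has zero divergence. Subtracting it gives a centered routing and does not increase any $m(R_e^2)$. It is thus enough to prove the second-moment bound.

\textbf{Step 1: Duality.} Let $\mathcal{K}$ be the set of vectors $(b_e)$ such that some routing has $m(R_e^2)/c_e^2\le b_e$ on all edges. This set is nonempty, convex and closed upwards. It is also closed, since routings that satisfy such bounds form a compact set. Suppose that $(K,\dots,K)\notin\mathcal{K}$. Strict separation then gives a probability vector $\lambda$ on the edges with $\inf_{b\in\mathcal{K}}\sum_e\lambda_eb_e>K$. The members of $\mathcal{K}$ are nonnegative, so this remains true after mixing $\lambda$ with a small multiple of the uniform vector. It therefore suffices to find, for each strictly positive probability vector $\lambda$, a routing with
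\begin{equation}\label{eq:dual}
\sum_e\lambda_e\,\frac{m(R_e^2)}{c_e^2}\le K.
\end{equation}

\textbf{Step 2: Electrical flows.} Give the edge $e$ the conductance $a_e=c_e^2/\lambda_e$. Let $L$ be the resulting Laplacian, and let $G_T$ be the Green matrices of Lemma~\ref{lem:lit}(c). For nonempty $T\subseteq V$, put
\[\tau(T)=\sum_xm_x\,(\delta_x-m)^\top G_T\,(\delta_x-m).\]
Let $g_x$ solve $Lg_x=\delta_x-m$, and put $R_{uv}(x)=a_{uv}(g_x(u)-g_x(v))$. This defines a routing. For any $y\in V$, the vector $G_{\{y\}}(\delta_x-m)$ is a valid choice of $g_x$, because $\delta_x-m$ sums to zero. Hence
\begin{equation}\label{eq:energy}
\sum_e\lambda_e\,\frac{m(R_e^2)}{c_e^2}=\sum_xm_x\,g_x^\top Lg_x=\tau(\{y\})\quad\text{for every }y\in V.
\end{equation}

\textbf{Step 3: Grounding one more vertex.} Let $T\ne\emptyset$ and $y\notin T$. Let $h(u)$ be the probability that the network walk started at $u$ reaches $y$ before $T$, and put $I=Lh(y)>0$. By Lemma~\ref{lem:lit}(c), $\tau(T)-\tau(T\cup\{y\})=\Var_m(h)/I$. We claim that
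\begin{equation}\label{eq:key}
\frac{\Var_m(h)}I\le\frac n{\kappa^2}\sum_{e=\{u,v\}}\lambda_e\big(h(u)+h(v)\big).
\end{equation}
For $t\in(0,1)$, let $S_t=\{h>t\}$, and let $\partial S_t$ be the set of edges leaving it. Write $|\nabla_eh|=|h(u)-h(v)|$ for $e=\{u,v\}$. The set $S_t$ contains $y$ and is disjoint from $T$. Summing $Lh$ over it gives $\sum_{e\in\partial S_t}a_e|\nabla_eh|=I$. Since $c_e^2=a_e\lambda_e$, the Cauchy--Schwarz inequality and \eqref{eq:iso} yield
\begin{equation}\label{eq:level}
\frac{\kappa^2}n\,m(S_t)\big(1-m(S_t)\big)\le c(\partial S_t)^2\le I\sum_{e\in\partial S_t}\frac{\lambda_e}{|\nabla_eh|}.
\end{equation}
On the other hand, $h=\int_0^1\one_{S_t}dt$ and the sets $S_t$ decrease with $t$. Therefore
\[\Var_m(h)=2\int_0^1\!\!\int_0^tm(S_t)\big(1-m(S_s)\big)\,ds\,dt\le\int_0^12t\,m(S_t)\big(1-m(S_t)\big)\,dt.\]
An edge $\{u,v\}$ with $h(v)<h(u)$ lies in $\partial S_t$ exactly when $h(v)\le t<h(u)$. The integral of $2t$ over this interval is $|\nabla_eh|\,(h(u)+h(v))$. Inserting \eqref{eq:level} into the last display proves \eqref{eq:key}.

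\textbf{Step 4: A random order.} Let $Y_1,Y_2,\dots$ be independent with law $m$, and put $T_k=\{Y_1,\dots,Y_k\}$. For $k\ge2$, let $h_k(u)$ be the probability, given these points, that the walk from $u$ reaches $Y_k$ strictly before $T_{k-1}$. Thus $h_k=0$ if $Y_k\in T_{k-1}$.

At most one of $Y_1,\dots,Y_k$ is reached strictly before all the others. By exchangeability, $\E h_k(u)\le1/k$. With $N=2n$, we also have $\E h_k(u)\le\prob(Y_k\notin T_{k-1})\le(1-1/N)^{k-1}$. Hence, for every $u$,
\[\sum_{k\ge2}\E h_k(u)\le\sum_{k=2}^{N^2}\frac1k+Ne^{-N}\le3\log N.\]
Almost surely, $T_k=V$ for all large $k$, and $\tau(V)=0$. Telescoping and applying \eqref{eq:key}, we get
\[\E\,\tau(T_1)=\sum_{k\ge2}\E\big(\tau(T_{k-1})-\tau(T_k)\big)\le\frac n{\kappa^2}\cdot2\cdot3\log N=K.\]
By \eqref{eq:energy}, this is \eqref{eq:dual}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:flow}}
\begin{proof}
Let $F_{ij}=(-J_{ij})_+$, so that $\sum_j(F_{ji}-F_{ij})=m'_i-m_i$. For a large integer $M$, put $K=M-\lceil\sqrt M\rceil$ and $m^{(k)}=m+\frac kM(m'-m)$. Define a Markov chain $Y_0,\dots,Y_K$ with $Y_0\sim m$. At time $k$, it moves from $i$ to $j\ne i$ with probability $F_{ij}/(Mm^{(k)}_i)$, and otherwise stays at $i$. Since $Mm_i^{(k)}\ge(M-k)m_i\ge\sqrt M\,m_i$, these are valid probabilities when $M$ is large. By induction, $Y_k\sim m^{(k)}$.

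Put $\xi_k=\varrho(Y_k,Y_{k+1})$, $L_k=\sum_{l<k}\xi_l$ and $A=\sum_{k<K}\E(\xi_k\,|\,Y_k)$. Then $W_p^p(m,m^{(K)})\le\E L_K^p$. We bound this moment by a standard argument \citep[see][]{burk73}. Summing the inequality $(a+b)^p-a^p\le p2^{p-1}(a^{p-1}b+b^p)$ along the chain, and using the Markov property and $L_k\le L_K$, we get
\[\E L_K^p\le p2^{p-1}\Big(\E\big(L_K^{p-1}A\big)+\sum_{k<K}\E\xi_k^p\Big).\]
Young's inequality then gives $\E L_K^p\precsim\E A^p+\sum_{k<K}\E\xi_k^p$.

The second term is at most $\sum_{i,j}|J_{ij}|\varrho(i,j)^p$. For the first, put $b_i=\sum_jF_{ij}\varrho(i,j)$, so that $\E(\xi_k\,|\,Y_k=i)=b_i/(Mm_i^{(k)})$. By Minkowski's inequality and $m^{(k)}\ge(1-k/M)m$,
\[(\E A^p)^{1/p}\le\frac1M\sum_{k<K}\Big(1-\frac kM\Big)^{\frac1p-1}\Big(\sum_im_i^{1-p}b_i^p\Big)^{1/p}\le p\,\Big(\sum_im_i^{1-p}b_i^p\Big)^{1/p}.\]
Since $\sum_jc_{ij}\le m_i$, H\"older's inequality gives
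\[m_i^{1-p}b_i^p\le\sum_{j:\,c_{ij}>0}c_{ij}\,\varrho(i,j)^p\,\frac{|J_{ij}|^p}{c_{ij}^p}.\]
The lemma follows by letting $M\to\infty$, since then $m^{(K)}\to m'$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:signs}}
\begin{proof}
Put $a_i=\mu(A_i)$ and $t_i=\phi_n(a_i)/20$. For $\omega\in\{-1,1\}^N$, let
\[\lambda_\omega=\mu+\sum_i\omega_i\,t_i\,\mu(\cdot\,|\,A_i)\qquad\text{and}\qquad\nu_\omega=\lambda_\omega/\lambda_\omega(\cX).\]
Then $\frac{19}{20}\mu\le\lambda_\omega\le\frac{21}{20}\mu$ and $\frac{19}{21}\mu\le\nu_\omega\le\frac{21}{19}\mu$. In particular, $\nu_\omega\in\cU(\mu)$.

Draw $\omega$ uniformly, and then draw a Poisson process $\Xi$ with intensity $4n\lambda_\omega$. Let $G$ be the event that $\Xi$ has at least $n$ points. Given $\omega$, the number of points is Poisson with mean at least $3.8n$, so Chebyshev's inequality gives $\prob(G^c)\le3.8n/(2.8n)^2\le1/4$. On $G$, apply the estimator to $n$ points of $\Xi$ chosen at random without replacement. Given $\omega$ and $G$, these points are independent with law $\nu_\omega$. Hence $\E\big(\one_GW_p^p(\tilde\nu,\nu_\omega)\big)\le\fr^p$.

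The process depends on $\omega_i$ only through its number of points in $A_i$. This number has a Poisson law $P_i^{\omega_i}$ with mean $4n(a_i+\omega_it_i)$. The Kullback--Leibler divergence between Poisson laws with means $u$ and $v$ is at most $(u-v)^2/v$, which here is at most $17nt_i^2/a_i\le17/400$. By Pinsker's inequality, $P_i^+$ and $P_i^-$ are within $1/2$ in total variation. We can thus write $P_i^\pm=\frac12P_i^0+\frac12\tilde P_i^\pm$ for some probability laws $P_i^0$ and $\tilde P_i^\pm$.

Generate each count by tossing an independent fair coin to choose between the two components. Let $H$ be the set of indices for which $P_i^0$ is chosen. Given $H$, $\Xi$ and the signs outside $H$, the signs in $H$ are uniform. Obtain $\omega'$ from $\omega$ by redrawing the signs in $H$ independently. Then $(\omega',\Xi)$ has the same law as $(\omega,\Xi)$. By the triangle inequality,
\[\E\big(\one_GW_p^p(\nu_\omega,\nu_{\omega'})\big)\le(2\fr)^p.\]
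Let $\gamma$ be an optimal coupling of $\nu_\omega$ and $\nu_{\omega'}$, and put $\pi=\frac14\E\big(\one_G(\gamma+\gamma^\top)\big)$. Then $\pi\in\Pi(\mu)$ and $\|\varrho\|_{\fL_p(\pi)}\le2\fr$.

Let $f$ be as in the statement, and let $\mathcal{I}=\{i:f=1\text{ on }A_i\}$, which we may suppose is nonempty. Put $b=\nu_{\omega'}(f)$, so that $b\le3/5$. Then
\[\int|f(x)-f(y)|\,d\pi\ge\tfrac12\,\E\big(\one_G|\nu_\omega(f)-b|\big)\ge\tfrac{10}{21}\,\E\big(\one_G|\lambda_\omega(f-b)|\big).\]
Condition on $H$, $\Xi$, $\omega'$ and the signs $\omega_i$ with $i\notin H\cap\mathcal{I}$. The remaining signs are independent and uniform, and $\lambda_\omega(f-b)$ is affine in them with coefficients $t_i(1-b)\ge2t_i/5$. By Lemma~\ref{lem:lit}(b),
\[\E\big(\one_G|\lambda_\omega(f-b)|\big)\succsim\E\Big[\one_G\Big(\sum_{i\in H\cap\mathcal{I}}t_i^2\Big)^{1/2}\Big]\ge\frac{\sum_{i\in\mathcal{I}}t_i^2\,\prob(G,\ i\in H)}{\big(\sum_{i\in\mathcal{I}}t_i^2\big)^{1/2}}\ge\frac14\Big(\sum_{i\in\mathcal{I}}t_i^2\Big)^{1/2}.\qedhere\]
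\end{proof}

\subsection{Proof of Lemma~\ref{lem:radius}}
\begin{proof}
(a) By Markov's inequality, there is a constant $C$ with $\mu(r_k>\epsilon)\le C\epsilon^{-p}k^{-p/s}$ for all $k\ge2$ and $\epsilon>0$. Fix $\alpha>0$ and let $\delta\downarrow0$. Let $J$ be the least positive integer with $C(2J/\delta)^p2^{-Jp/s}\le\delta^\alpha$, and put $\epsilon=\delta/(2J)$. Then $2^J=\delta^{-s(p+\alpha)/p+o(1)}$, and the set $S=\{r_{2^J}\le\epsilon\}$ has mass at least $1-\delta^\alpha$.

Put $\theta_j=(J-j+1)\epsilon$. For $x\in S$, let $j(x)$ be the least $j\in\{1,\dots,J\}$ with $r_{2^j}(x)\le\theta_j$. If $j(x)=j$, then $B(x,\theta_j)$ has mass at least $2^{-j}$. If also $j\ge2$, then $r_{2^{j-1}}(x)>\theta_j+\epsilon$, so this ball is contained in $\{r_{2^{j-1}}>\epsilon\}$.

For each $j$, take a maximal disjoint family among the balls $B(x,\theta_j)$ with $j(x)=j$. It has at most two members if $j=1$. Otherwise, it has at most $2^j\mu(r_{2^{j-1}}>\epsilon)\precsim\epsilon^{-p}2^{j(1-p/s)}$ members. Since $2\theta_j\le\delta$, the balls of radius $\delta$ with the same centers cover $S$. As $s>p$,
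\[\sN_\delta(\mu,\delta^\alpha)\precsim\epsilon^{-p}2^{J(1-p/s)}=\delta^{\alpha-s(p+\alpha)/p+o(1)}.\]
Thus $\bar d_\alpha(\mu)+\alpha\le s(p+\alpha)/p$ for every $\alpha>0$, as claimed.

(b) Choose $s'\in(D_p(\mu),s)$ and an integer $L\ge1$ with $(1+1/L)s'\le s$. For $1\le l\le L$, put $\alpha_l=pl/(L-l+1)$. Since $\bar d_{\alpha_l}(\mu)<s'(p+\alpha_l)/p-\alpha_l$, we have
\begin{equation}\label{eq:grid}
\sN_\delta(\mu,\delta^{\alpha_l})\precsim\delta^{\alpha_l}\big(\delta^{p+\alpha_l}\big)^{-s'/p}\quad\text{for all }\delta\in(0,1)\text{ and }1\le l\le L.
\end{equation}
Put $u=k^{-p/s}$. For $\epsilon\in(u^{1/p},1)$, let $\tau=u/\epsilon^p$, so that $\tau=u^\theta$ for some $\theta\in(0,1)$. Choose $l$ with $(l-1)/L\le\theta\le l/L$, and define $\delta$ by $\delta^p=u^{1-(l-1)/L}$. Then $\delta\le\epsilon$ and $\delta^{\alpha_l}=u^{l/L}\le\tau$. By \eqref{eq:grid},
\[\sN_\epsilon(\mu,\tau)\le\sN_\delta(\mu,\delta^{\alpha_l})\precsim\tau\,u^{-(1+1/L)s'/p}\le\tau k.\]
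Take a cover that attains $\sN_\epsilon(\mu,\tau)$. Any point in a ball of the cover with mass at least $1/k$ has $r_k\le2\epsilon$. Therefore
\[\mu(r_k>2\epsilon)\le\tau+\sN_\epsilon(\mu,\tau)/k\precsim u\,\epsilon^{-p}.\]
The function $r_k$ is bounded on the support, uniformly in $k$. Integrating the tail bound against $\epsilon^{p-1}d\epsilon$ gives $\rho_k^p\precsim u(1+\log(1/u))\precsim k^{-p/s}\log k$.
\end{proof}

\section{Supporting Results from the Literature}\label{app:lit}
\begin{lem}\label{lem:lit}
The following statements hold.
\begin{enumerate}
\item[(a)] \citep[Corollary~5.22]{villani09} If two probability measures on $\cX$ with finite $p$-th moments depend measurably on a parameter, then a $W_p$-optimal coupling can be chosen to depend measurably on it.
\item[(b)] (Bernstein's and Khintchine's inequalities; \citealp[Chapter~2]{vershynin18}) If $Z$ is a sum of independent centered variables, each bounded in absolute value by $b$, then $(\E|Z|^p)^{1/p}\precsim\sqrt{\E Z^2}+b$. If the $\omega_i$ are independent uniform signs, then $\E|a_0+\sum_{i\ge1}a_i\omega_i|\succsim(\sum_{i\ge1}a_i^2)^{1/2}$ for all real $a_0,a_1,\dots,a_N$.
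\item[(c)] (Electrical networks; see \citealp[Chapter~2]{lp16}) Consider a finite connected graph with conductances $a_{uv}$ and Laplacian $Lf(u)=\sum_va_{uv}(f(u)-f(v))$. The network walk moves from $u$ to $v$ with probability proportional to $a_{uv}$. For $T\ne\emptyset$, the principal submatrix of $L$ on $V\setminus T$ is positive definite. Let $G_T$ be its inverse, extended by zeros. For $y\notin T$, the function $h=G_T(\cdot,y)/G_T(y,y)$ is the probability of reaching $y$ before $T$. It satisfies $Lh=0$ outside $T\cup\{y\}$ and $Lh(y)=1/G_T(y,y)$. By the block inversion formula, $G_T-G_{T\cup\{y\}}=hh^\top/Lh(y)$.
\item[(d)] \citep{bl91} In the $k\times k$ grid graph, at least $\sqrt{|T|}$ edges leave any vertex set $T$ with $|T|\le k^2/2$.
\end{enumerate}
\end{lem}

\end{document}
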